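# Approximate Mastermind with $\ell_p$ Distances and the Parity of $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Mastermind with $\ell_p$ distances, one learns about a hidden $\mathbf y\in\{-k,\dots,k\}^n$ by asking for its distance to points of the same grid. Fernández, Woodruff and Yasuda showed that for a fixed integer $p$, exact recovery takes $\Theta(n\log k/\log(nk))$ queries, and that allowing error $k^{1-\varepsilon}n^{1/p}$ saves at most a constant factor. We ask whether larger errors help, and find that the answer depends on the parity of $p$.

Let the permitted error be $\delta kn^{1/p}$, where $1/k\le\delta\le1-\varepsilon$ and $\varepsilon>0$ is fixed. For odd $p$ and $k\le2^n$, the randomized adaptive query complexity is $\Theta(n\log(2/\delta)/\log(nk))$. A deterministic nonadaptive algorithm attains this when $k\le n^{O(1)}$. For even $p$ and every $k$, deterministic nonadaptive algorithms need $\Omega(n\log k/\log(nk))$ queries even at $\delta=1-\varepsilon$, although $\delta=1$ needs none. For $p=2$ and $k\le2^n$, this lower bound also holds for randomized adaptive algorithms. The bound for even $p$ comes from an integer analogue of the Borsuk–Ulam theorem for separable polynomial maps, which we prove using Weyl sums.

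## 1 Introduction

In *Mastermind*, a codemaker hides a vector, and a codebreaker tries to identify it from feedback on a sequence of guesses. The version with Hamming distance feedback goes back to Erdős and Rényi [ER63] and Chvátal [Chv83]. Fernández, Woodruff and Yasuda [FWY19] studied the version in which the hidden vector $\mathbf y$ and the queries $\mathbf x$ lie in $\{-k,\dots,k\}^n$, and the feedback is $\|\mathbf y-\mathbf x\|_p$.

Call a grid point $\mathbf z$ a *$\delta$-approximation* of $\mathbf y$ if
$$\|\mathbf z-\mathbf y\|_p\le\delta kn^{1/p}.$$
The zero vector is always a $1$-approximation. How many queries does it take to do slightly better, and is this any cheaper than finding $\mathbf y$?

### 1.1 Previous work

The deterministic nonadaptive algorithm of [FWY19] finds $\mathbf y$ in polynomial time with $O(E)$ queries, where
$$E:=\frac{n\log k}{\log(nk)}.$$
For integer $p$, the same paper gives a counting lower bound of $\Omega(n\log(1/\delta)/\log(nk))$ for $\delta$-approximation. The two bounds match when $\delta\le k^{-\varepsilon}$, but for constant $\delta$ they differ by a factor of $\log k$. The same gap appears for $p=\infty$, where the bounds are $O(n)$ and $\Omega(n\log(1/\delta)/\log k)$. Jiang and Polyanskii [JP19] study leading constants for exact recovery over a fixed alphabet.

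Several works are close to our lower bounds in method.

- For real inputs and nonadaptive continuous measurements, the Borsuk–Ulam theorem is a standard source of indistinguishable pairs [DHM89]. These pairs need not be integral.
- Gribelyuk, Lin, Woodruff, Yu and Zhou [GLW+25] transfer lower bounds from real to integer *linear* sketches. This is the closest work to our case $p=2$. Their lifting theorem concerns a fixed matrix and inputs of sufficiently large polynomial size.
- Do Ba, Indyk, Price and Woodruff [DIPW10] gain a logarithmic factor by using the same linear measurements at many scales. We use this idea as well.
- The circle method counts solutions of diagonal systems (see, e.g., [RY24]). Typically the system is fixed and satisfies a rank condition, and the box grows. Our systems are arbitrary, and the side of the box may be far smaller than the number of equations.

Even exponents are also exceptional for the closest vector problem [ABGS21] and for subspace sketches [LWW20]. There, as here, the cause is that $|t|^p$ is a polynomial.

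### 1.2 Our contributions

We obtain the following tight bounds for fixed $p$ and $\varepsilon$ and for $1/k\le\delta\le1-\varepsilon$. Here DN stands for deterministic nonadaptive algorithms and RA for randomized adaptive ones.

| $p$ | Range | Queries | Achieved by | Lower bound against |
|---|---|---|---|---|
| odd | $k\le n^{O(1)}$ | $\Theta\big(\frac{n\log(2/\delta)}{\log(nk)}\big)$ | DN (Theorem 3.2) | RA (counting) |
| odd | $k\le2^n$ | $\Theta\big(\frac{n\log(2/\delta)}{\log(nk)}\big)$ | RA (Theorem 3.3) | RA (counting) |
| even | all $k$ | $\Theta\big(\frac{n\log k}{\log(nk)}\big)$ | DN [FWY19] | DN (Theorem 4.6) |
| $2$ | $k\le2^n$ | $\Theta\big(\frac{n\log k}{\log(nk)}\big)$ | DN [FWY19] | RA (Theorem 4.3) |
| $\infty$ | all $k$ | $\Theta(n)$ | DN [FWY19] | RA (Theorem 4.1) |

For example, let $\delta=1/2$. When $k=n$, the deterministic nonadaptive complexity alternates between $\Theta(n/\log n)$ and $\Theta(n)$ as $p=1,2,3,\dots$. When $k=2^n$, a randomized adaptive algorithm needs only $O(1)$ queries in $\ell_1$, but $\Theta(n)$ in $\ell_2$. The separation does not come from the way error is measured: our algorithms achieve $\|\mathbf z-\mathbf y\|_\infty\le\delta k$, while the lower bounds for even $p$ use only $\|\mathbf z-\mathbf y\|_1\le\delta kn$.

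For odd $p$, the $p$th finite difference of $|t|^p$ is essentially the sign of $t$. This lets us read the leading digits of $\mathbf y$ without paying for the others.

Our main result, Theorem 4.5, shows that fixed separable polynomials of bounded degree cannot do this. If such a map has too few output bits to identify $\mathbf y$, by a large enough constant factor, then one of its integer fibers passes close to $2^{(1-\gamma)n}$ vertices of the cube, for any prescribed $\gamma>0$. The proof finds a scale at which the collision probability barely changes, shows that the signs of the coordinates are hidden at that scale, and then dilates.

For even $p\ge4$, we do not know whether randomization or adaptivity can beat the lower bound.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n,k\ge2$, $\Sigma=\{-k,\dots,k\}$ and $0<\varepsilon\le1/2$. Logarithms are natural, and implied constants may depend on $p$ and $\varepsilon$. For finite $p$ we regard the answer to a query as the integer $\|\mathbf y-\mathbf x\|_p^p$. A *vertex* is a point $k\boldsymbol\sigma$ with $\boldsymbol\sigma\in\{\pm1\}^n$.

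A randomized algorithm must succeed with probability at least $2/3$ on every input. To prove lower bounds for such algorithms, we choose an input distribution and fix the algorithm's coins.

### 2.2 The counting bound

**Lemma 2.1 (One output serves few vertices).** Fix $\mathbf z\in\Sigma^n$. Say that $\mathbf z$ *serves* $\boldsymbol\sigma\in\{\pm1\}^n$ if it is a $(1-\varepsilon)$-approximation of some $\mathbf y$ with $\|\mathbf y-k\boldsymbol\sigma\|_1\le\varepsilon kn/2$. Then $\mathbf z$ serves at most $2^ne^{-\varepsilon^2n/8}$ sign vectors.

*Proof.* Hölder's inequality gives $\|\mathbf z-\mathbf y\|_1\le(1-\varepsilon)kn$. Hence
$$kn-\langle\boldsymbol\sigma,\mathbf z\rangle=\|k\boldsymbol\sigma-\mathbf z\|_1\le(1-\varepsilon/2)kn.$$
So $\langle\boldsymbol\sigma,\mathbf z\rangle\ge\varepsilon kn/2$, and Hoeffding's inequality applies. ∎

The next bound is essentially Theorem 4.1 of [FWY19]. We include a proof that covers our whole range of $\delta$.

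**Lemma 2.2 (Counting bound).** For an integer $p\ge1$ and $1/k\le\delta\le1-\varepsilon$, every randomized adaptive $\delta$-approximation algorithm makes $\Omega(n\log(2/\delta)/\log(nk))$ queries.

*Proof.* The number $s$ of queries is positive, since no output approximates both $k\mathbf 1$ and $-k\mathbf 1$. With the coins fixed, there are at most $T=(n(2k)^p+1)^s$ outputs.

If $\delta\ge1/30$, let $\mathbf y$ be a uniform vertex. By Lemma 2.1, the success probability is at most $Te^{-\varepsilon^2n/8}$.

If $\delta<1/30$, let $\mathbf y$ be uniform in $\Sigma^n$ and put $r=\delta k\ge1$. An $\ell_1$ ball of radius $rn$ around a grid point contains at most $2^n\binom{\lfloor rn\rfloor+n}{n}\le(4er)^n$ integer points. The success probability is therefore at most $T(2e\delta)^n\le T\delta^{n/2}$. ∎

### 2.3 Weyl sums

Write $e(t)=\exp(2\pi it)$. For a finite set $J\subset\mathbb Z$ and a real polynomial $P$, let
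$$W(J,P)=\frac1{|J|}\sum_{y\in J}e(P(y)).$$
We use two classical estimates, in which $C$ depends only on $p$.

**Fact 2.3 (Weyl; see [GT12, Proposition 4.3]).** Let $P(t)=\sum_{m=0}^p\alpha_mt^m$, and suppose that $|W(\{1,\dots,N\},P)|\ge\theta>0$. Then there are integers $1\le q\le(2/\theta)^C$ and $a_1,\dots,a_p$ with $|q\alpha_m-a_m|\le(2/\theta)^CN^{-m}$ for $1\le m\le p$.

The cited statement uses the binomial basis. Multiplying its denominator by $p!$ gives the form above.

**Fact 2.4 (van der Corput; see [Vau97, Theorem 7.3]).** Let $Q(u)=\sum_{m=1}^pb_mu^m$ be real, with $\lambda=\sum_m|b_m|>0$. Then $\big|\int_a^be(Q(u))\,du\big|\le C\lambda^{-1/p}$ whenever $-1\le a\le b\le1$.

## 3 Algorithms

In this section $p$ is odd. Both algorithms start by turning distances into comparisons.

**Lemma 3.1 (Step functions from distances).** For integers $a$ and $h\ge0$ with $[a,a+ph]\subseteq[-k,k]$, let
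$$\psi_{a,h}(y)=\sum_{j=0}^p(-1)^j\binom pj|y-a-jh|^p.$$
On $\Sigma$, this function is integer valued and nondecreasing. It equals $-p!\,h^p$ for $y\le a$ and $p!\,h^p$ for $y\ge a+ph$. Any sum $\sum_i\psi_{a_i,h_i}(y_i)$ can be computed with $p+1$ nonadaptive queries.

*Proof.* Since $p$ is odd, the $(p-1)$st derivative of $|t|^p$ is $p!\,|t|$. Therefore
$$\psi_{a,h}(y)=p!\int_{[0,h]^p}\operatorname{sgn}(y-a-t_1-\dots-t_p)\,dt,$$
which gives monotonicity and the two extreme values. For the last claim, query $\mathbf a+j\mathbf h$ for $j=0,\dots,p$. ∎

Setting $h_i=0$ removes coordinate $i$ from the sum.

### 3.1 A nonadaptive algorithm

We use Lindström's Möbius construction for coin weighing [Lin71], in the form given in [JP19]; see also [Bsh09]. Its decoder subtracts the contributions of coordinates already found. We will know those coordinates only approximately, and monotonicity is what still allows an exact subtraction.

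**Theorem 3.2 (Algorithm for odd $p$).** For odd $p$ and $1/k\le\delta\le1$, a deterministic nonadaptive polynomial time algorithm finds $\mathbf z\in\Sigma^n$ with $\|\mathbf z-\mathbf y\|_\infty\le\delta k$ using $O(n\log(2/\delta)/\log n)$ queries.

*Proof.* Exact recovery meets the bound if $\delta k<p$, if $\delta\le n^{-1/10}$, or if $n$ is bounded. Assume that none of these holds.

**A staircase.** Let $w=\lfloor\delta k\rfloor\ge p$ and $R=\lfloor2k/w\rfloor\le4/\delta$. Define
$$\phi_m=\psi_{-k+mw,\,1}\quad(0\le m<R),\qquad v=\sum_{m<R}\phi_m.$$
Every $\phi_m$ is nondecreasing, so $v(y)$ determines every $\phi_m(y)$. If $y'-y\ge2w$, then $[y,y']$ contains an interval $[-k+mw,-k+(m+1)w]$, and so $v(y)<v(y')$. Thus $v(y)$ also determines a point of $\Sigma$ within $w$ of $y$. It remains to find all the values $v(y_i)$. They are balanced digits in base $D=2p!R+1=O(1/\delta)$.

**The queries.** Let $b=\lfloor\log n/(4\log D)\rfloor\ge1$, and let $\nu$ be least with $2^{\nu-1}b\ge n$. For large $n$,
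$$RD^{b-1}\le n^{1/4}\le2^{\nu/2-1}.$$
Label the coordinates by distinct pairs $(S,j)$, where $S\subseteq[\nu]$, $|S|\ge\nu/2$ and $0\le j<b$.

For each label and each $T\subseteq S$, choose $g_{S,j,T}\in\{0,\phi_0,\dots,\phi_{R-1}\}$ as follows. Each $\phi_m$ is assigned to exactly $D^j$ sets $T$ of even size, and every other set gets $0$. By the displayed inequality, there are enough even sets. For each $T\subseteq[\nu]$, use Lemma 3.1 to obtain
$$r_T=\sum_{(S,j)}g_{S,j,T\cap S}(y_{S,j}).$$
This takes $(p+1)2^\nu=O(n/b)$ queries, as required.

**Decoding.** Process the sets $S_0$ in order of decreasing size, and form $\sum_{T\subseteq S_0}(-1)^{|T|}r_T$. A label with $S\not\supseteq S_0$ contributes zero, because toggling an element of $S_0\setminus S$ cancels its terms in pairs. A label with $S\supsetneq S_0$ makes a known contribution, because $v(y_{S,j})$ is already known. What remains is $\sum_jD^jv(y_{S_0,j})$, whose digits we read off. ∎

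### 3.2 Larger alphabets

When $k$ is superpolynomial in $n$, we can pack more comparisons into one answer by varying the step $h$.

**Theorem 3.3 (Algorithm for odd $p$ and large $k$).** For odd $p$, $k\le2^n$ and $1/k\le\delta\le1$, a randomized adaptive polynomial time algorithm finds $\mathbf z\in\Sigma^n$ with $\|\mathbf z-\mathbf y\|_\infty\le\delta k$ using $O(n\log(2/\delta)/\log(nk))$ queries.

*Proof.* Use Theorem 3.2 if $k\le(pn)^{10}$, and exact recovery if $\delta\le k^{-1/4}$. Otherwise put
$$b=\lfloor\tfrac14\log_2k\rfloor\le n,\qquad \ell=p2^b,\qquad w=\lfloor\delta k\rfloor\ge k^{3/4}/2.$$
Choose a uniform residue class modulo $w$. Its members $a$ with $[a,a+\ell]\subseteq[-k,k]$ are the *thresholds*. The probability that some $y_i$ lies in $(a,a+\ell)$ for some threshold $a$ is at most $n\ell/w\le2pn/\sqrt k<1/3$. Suppose this does not happen.

For any threshold $a$ and $0\le j<b$, we then have $\psi_{a,2^j}(y_i)=\pm p!\,2^{jp}$, with the plus sign exactly when $y_i>a$. A sum $\sum_{j<b}\pm2^{jp}$ determines its signs. Hence $p+1$ queries compare $b$ coordinates with individually chosen thresholds.

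The thresholds cut $\Sigma$ into $O(1/\delta)$ intervals of length at most $w+\ell\le2w$. Binary search on all coordinates in parallel finds the interval of each $y_i$ with $O(\lceil n/b\rceil\log(2/\delta))$ queries. Output the rounded midpoints. ∎

## 4 Lower Bounds

We begin with $\ell_\infty$ and $\ell_2$, where we can handle randomized adaptive algorithms. We then turn to general even $p$.

### 4.1 Lower bounds for $\ell_\infty$ and $\ell_2$

**Theorem 4.1 (Lower bound for $\ell_\infty$).** For $p=\infty$ and any $\delta<1$, every randomized adaptive $\delta$-approximation algorithm makes at least $n/6$ queries.

*Proof.* Let $\mathbf y=k\boldsymbol\sigma$ be a uniform vertex. The answer to $\mathbf x$ is $k+\max_i(-\sigma_ix_i)$. Given a query, reveal the still hidden signs in order of decreasing $|x_i|$, and stop at the first one with $\sigma_ix_i\le0$. The signs revealed so far determine the answer.

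Each query reveals at most two new signs in expectation. After $s$ queries, all signs are therefore revealed with probability at most $2s/n$. If a sign is still hidden, the output is correct with conditional probability at most $1/2$. Hence $2s/n\ge1/3$. ∎

For $\ell_2$, we use the fact that a linear map gains the least entropy from the leading digits of its input.

**Lemma 4.2 (Concavity in the scale).** Let $A$ be an integer matrix with $n$ columns, and let $B\ge2$ be an integer. Let $U_l$ be uniform on $\{0,\dots,B^l-1\}^n$, and let $H_l$ be the entropy of $AU_l$. Then $H_0=0$, and $H_{l+1}-H_l$ is nonincreasing in $l$.

*Proof.* Write $U_{l+1}=\sum_{t=0}^lB^tD_t$ with independent uniform digit vectors $D_t$. For $l\ge1$,
$$H_{l+1}-H_l=I(D_l;AU_{l+1})\le I(D_l;AU_{l+1}\mid D_0)=H_l-H_{l-1}.$$
The inequality holds because $D_0$ and $D_l$ are independent. For the last equality, subtract $AD_0$ and divide by $B$. ∎

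**Theorem 4.3 (Lower bound for $\ell_2$).** For $p=2$ and $k\le2^n$, every randomized adaptive $(1-\varepsilon)$-approximation algorithm makes $\Omega(E)$ queries.

*Proof.* By Lemma 2.2, we may assume that $k$, and hence $n$, is large. Suppose the algorithm makes $s\le cE$ queries, for a small constant $c$.

Let $B=\lceil100/\varepsilon^2\rceil$. Let $N=B^j$ be the largest power of $B$ not exceeding $k^{1/B}$, so that $j\ge2$, and put $d=\lfloor k/N\rfloor$. Define
$$C_{\boldsymbol\sigma}=\{\mathbf u\in\mathbb Z^n:N-N/B<\sigma_iu_i\le N\text{ for all }i\}.$$
Choose $\boldsymbol\sigma$ uniformly, then choose $\mathbf u$ uniformly in $C_{\boldsymbol\sigma}$, and hide $\mathbf y=d\mathbf u$. We have $\|\mathbf y-k\boldsymbol\sigma\|_\infty\le N+k/B\le\varepsilon k/2$.

**Passing to linear queries.** The quantity $\rho=\|\mathbf u\|_2^2$ takes at most $nN^2\le n4^{n/B}$ values. Given $\rho$, the answer to $\mathbf x$ is determined by $\langle\mathbf x,\mathbf u\rangle$. So for each $\rho$, the algorithm with its coins fixed defines a decision tree that asks for such inner products.

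Run this tree on all of $\mathbb Z^n$, halting with output $\mathbf 0$ whenever the simulated answers become impossible. Its leaves partition $\mathbb Z^n$ into sets $\Lambda=\{\mathbf u:A\mathbf u=\mathbf v\}$. Here $A$ depends on the leaf, has at most $s$ rows, and has entries in $\Sigma$.

**Comparing each leaf with one fixed distribution.** Let $\mu$ be the law of $V-U_{j+1}$, where $V$ is uniform on $\{-N,\dots,BN+N-1\}^n$ and independent of $U_{j+1}$. We claim that for every leaf $\Lambda$ and every $\boldsymbol\sigma$,
$$\frac{|\Lambda\cap C_{\boldsymbol\sigma}|}{|C_{\boldsymbol\sigma}|}\le e^{4n/B}\mu(\Lambda).\tag{4.1}$$
We may assume that there is a point $\mathbf u\in\Lambda\cap C_{\boldsymbol\sigma}$. Apply Lemma 4.2 to the matrix $A$ of this leaf. Since $j+1>\log k/(B\log B)$, a small enough $c$ gives
$$H_{j+1}-H_{j-2}\le\frac{3H_{j+1}}{j+1}\le\frac{3s\log(2nkBN+1)}{j+1}\le\frac nB.$$

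There are at least $e^{H_{j-2}}$ vectors in $\{0,\dots,B^{j-2}-1\}^n$ with distinct images under $A$. The translates of $\Lambda\cap C_{\boldsymbol\sigma}$ by these vectors are disjoint, and they lie in a cube with at most $B^{j-1}+B^{j-2}$ points per side. Thus
$$\frac{|\Lambda\cap C_{\boldsymbol\sigma}|}{|C_{\boldsymbol\sigma}|}\le(1+1/B)^ne^{-H_{j-2}}.$$

With probability $(1+2/B)^{-n}$, the vector $V-\mathbf u$ lies in $\{0,\dots,BN-1\}^n$. Conditioned on this event, it is an independent copy $U'$ of $U_{j+1}$. By Jensen's inequality,
$$\mu(\Lambda)\ge(1+2/B)^{-n}\Pr[AU'=AU_{j+1}]\ge(1+2/B)^{-n}e^{-H_{j+1}}.$$
The last three displays prove (4.1).

**Summing over leaves.** The algorithm can succeed only if its output serves $\boldsymbol\sigma$. For each $\rho$, we have $\sum_\Lambda\mu(\Lambda)=1$. By Lemma 2.1 and (4.1), the success probability is at most
$$n4^{n/B}\cdot e^{4n/B}\cdot e^{-\varepsilon^2n/8}\le ne^{-\varepsilon^2n/16}<2/3.\qquad∎$$

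### 4.2 Lower bound for even $p$

Lemma 4.2 relies on the fact that a linear map behaves identically on all translates of a box. Polynomial maps do not have this property. Instead, we compare a distant interval with a mixture of smaller sets placed symmetrically about the origin.

Let $1/\eta\ge2$ be an integer, and let $B$ be a multiple of $1/\eta$. For $l\ge1$, put
$$I_l^+=\mathbb Z\cap\big((1-\eta)B^l,B^l\big],\qquad I_l^-=-I_l^+,\qquad J_l=I_l^+\cup I_l^-.$$
Put $J_0=\{0\}$, and define
$$K_j(P)=\sum_{l=0}^j\eta^{j-l}\,|W(J_l,P)|^2.$$

**Lemma 4.4 (Comparison of Weyl sums).** If $B$ is large enough in terms of $p$ and $\eta$, then for every $j\ge0$ and every real polynomial $P$ of degree at most $p$,
$$|W(I_{j+1}^\pm,P)|^2\le(1+\eta)K_j(P).$$

The proof is in Appendix A. The inequality holds for every $P$, and this is why the next theorem needs no rank condition.

**Theorem 4.5 (Fibers of separable polynomial maps).** For every integer $p\ge1$ and every $0<\gamma<1$, there are $c>0$ and $k_0$ such that the following holds. Let $k\ge k_0$ and $M\ge1$. Let $F:\mathbb Z^n\to\mathbb Z^s$ have components
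$$F_t(\mathbf y)=\sum_{i=1}^n\sum_{m=1}^pa_{tim}y_i^m,\qquad a_{tim}\in\mathbb Z,\quad|a_{tim}|\le M.$$
If $s\log(nkM)\le cn\log k$, then $F$ is constant on a set $X\subseteq\Sigma^n$ that comes within $\ell_1$ distance $\gamma kn$ of at least $2^ne^{-\gamma n}$ vertices.

*Proof.* Take $\eta=1/\lceil14/\gamma\rceil$, and take $B$ from Lemma 4.4. Split $F$ into its homogeneous parts: let $\widetilde F:\mathbb Z^n\to\mathbb Z^{sp}$ have components $\sum_ia_{tim}y_i^m$, indexed by $(t,m)$. If $\widetilde F$ is constant on a set, then $F$ is constant on every integer dilate of that set. We may therefore work at whichever scale we like.

**Weighted collision probabilities.** For $\mathbf l\in\{0,\dots,j\}^n$, let $\mu_{\mathbf l}$ be the uniform distribution on $\prod_iJ_{l_i}$. Define
$$Z_j=\sum_{\mathbf l\in\{0,\dots,j\}^n}\ \prod_{i=1}^n\eta^{j-l_i}\ \sum_{\mathbf v}\mu_{\mathbf l}(\widetilde F=\mathbf v)^2.$$
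For $\xi\in[0,1]^{sp}$, put $P_{\xi,i}(y)=\sum_{t,m}\xi_{tm}a_{tim}y^m$, so that $\langle\xi,\widetilde F(\mathbf y)\rangle=\sum_iP_{\xi,i}(y_i)$. By orthogonality, every finitely supported product measure $\kappa=\prod_i\kappa_i$ satisfies
$$\sum_{\mathbf v}\kappa(\widetilde F=\mathbf v)^2=\int\prod_{i=1}^n\Big|\sum_y\kappa_i(y)e(P_{\xi,i}(y))\Big|^2d\xi.\tag{4.2}$$
Summing over $\mathbf l$ gives
$$Z_j=\int\prod_{i=1}^nK_j(P_{\xi,i})\,d\xi.$$

**Choosing a scale.** Let $j^*=\lfloor\log_B\sqrt k\rfloor$. On $\Sigma^n$, the map $\widetilde F$ takes at most $(2nMk^p+1)^{sp}$ values. Keep only the term $\mathbf l=(j^*,\dots,j^*)$ in $Z_{j^*}$ and apply Cauchy–Schwarz. For small $c$ and large $k_0$, this gives
$$Z_{j^*}\ge(2nMk^p+1)^{-sp}\ge e^{-\eta nj^*}.$$
Since $Z_0=1$, some $0\le j<j^*$ satisfies
$$Z_{j+1}\ge e^{-\eta n}Z_j.\tag{4.3}$$

**Many sign patterns in one fiber.** For $\mathbf l\in\{0,\dots,j+1\}^n$, let $T(\mathbf l)=\{i:l_i=j+1\}$. The *pattern* of $\mathbf y\in\prod_iJ_{l_i}$ is its vector of signs on $T(\mathbf l)$. Let $Z'$ be the part of $Z_{j+1}$ that comes from colliding pairs with equal patterns:
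$$Z'=\sum_{\mathbf l}\prod_i\eta^{j+1-l_i}\sum_{\mathbf v}\ \sum_{\boldsymbol\tau\in\{\pm1\}^{T(\mathbf l)}}\mu_{\mathbf l}(\widetilde F=\mathbf v,\ \text{pattern}=\boldsymbol\tau)^2.$$
Prescribing a sign restricts the uniform measure on $J_{j+1}$ to one half of the uniform measure on $I_{j+1}^\pm$. So (4.2), Lemma 4.4 and (4.3) give, in turn,
$$
\begin{aligned}
Z'&=\int\prod_{i=1}^n\Big(\tfrac14|W(I_{j+1}^+,P_{\xi,i})|^2+\tfrac14|W(I_{j+1}^-,P_{\xi,i})|^2+\eta K_j(P_{\xi,i})\Big)\,d\xi\\
&\le\Big(\frac{1+3\eta}2\Big)^nZ_j\ \le\ 2^{-n}e^{4\eta n}Z_{j+1}.
\end{aligned}
$$
If at most $r$ patterns occur for every pair $(\mathbf l,\mathbf v)$, then $Z_{j+1}\le rZ'$ by Cauchy–Schwarz. Hence some fiber $Y$ of $\widetilde F$, inside some $\prod_iJ_{l_i}$, contains at least $2^ne^{-4\eta n}$ patterns. In particular, $T=T(\mathbf l)$ omits at most $4\eta n/\log2\le6\eta n$ coordinates.

**Dilating.** Put $N=B^{j+1}\le\sqrt k$, $d=\lfloor k/N\rfloor$ and $X=dY\subseteq\Sigma^n$. Then $F$ is constant on $X$. For $\mathbf y\in Y$ and $i\in T$,
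$$d|y_i|\ge(1-\eta)(k-\sqrt k)\ge(1-2\eta)k.$$
Extend the pattern of $\mathbf y$ to $\boldsymbol\sigma\in\{\pm1\}^n$ by putting $+1$ outside $T$. Then
$$\|d\mathbf y-k\boldsymbol\sigma\|_1\le2\eta kn+2k\cdot6\eta n\le\gamma kn.$$
Distinct patterns give distinct vertices, which completes the proof. ∎

**Theorem 4.6 (Lower bound for even $p$).** For even $p$ and all $n,k\ge2$, every deterministic nonadaptive $(1-\varepsilon)$-approximation algorithm makes $\Omega(E)$ queries.

*Proof.* Apply Theorem 4.5 with $\gamma=\varepsilon^2/10$. Lemma 2.2 covers the case $k<k_0$.

Since $p$ is even, the answer to $\mathbf x$ is $\sum_i(y_i-x_i)^p$. Up to known constant terms, the $s$ answers form a map $F$ as in Theorem 4.5, with $M=(2k)^p$. If $s$ is at most a small enough multiple of $E$, we obtain the set $X$ of that theorem. The algorithm has the same output on all of $X$. If it is always correct, this output serves at least $2^ne^{-\varepsilon^2n/10}$ sign vectors, which contradicts Lemma 2.1. ∎

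For odd $p$, the answers are still piecewise polynomial. As a result, Theorem 3.3 cannot be made both deterministic and nonadaptive. For instance, at $k=2^n$ and $\delta=1/(4n)$ it uses $O(\log n)$ queries, whereas we have the following.

**Corollary 4.7 (Fine approximation for odd $p$).** For odd $p$, $k\ge n^2$ and $\delta\le1/(4n)$, every deterministic nonadaptive $\delta$-approximation algorithm makes $\Omega(n)$ queries.

*Proof.* We may assume that $n$ is large and that there are $s<n$ queries. Put $k'=\lfloor k/n\rfloor\ge n$. In each coordinate, some interval of length $2k'$ in $[-k,k]$ has integer endpoints and no query entry in its interior. Translate the product of these intervals to $[-k',k']^n$.

On this box, every answer is a separable polynomial of degree at most $p$, whose nonconstant coefficients are integers of size $(k')^{O(1)}$. Since $\delta k\le k'/2$, clamping the output to the box gives a $1/2$-approximation there. The proof of Theorem 4.6 now gives $s=\Omega(n\log k'/\log(nk'))=\Omega(n)$. ∎

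## A Proof of Lemma 4.4

A large Weyl sum is approximately the product of an arithmetic factor and an oscillatory integral. The arithmetic factor is the same at every scale we use. The decay of the integral will pay for the weight of a smaller scale at which there is no oscillation.

Implied constants in this appendix depend on $p$ and $\eta$, but not on $B$, $j$ or $P$. Let $N=B^{j+1}$, $I=I_{j+1}^\pm$ and $\theta=|W(I,P)|$. The term $l=0$ shows that $K_j(P)\ge\eta^j$. We may therefore assume that $\theta>\eta^{j/2}$, which forces $j\ge1$.

**Factoring the phase.** Write $I=t_0+\{1,\dots,\eta N\}$, where $|t_0|\le2N$. Apply Fact 2.3 to $P(t_0+t)$. Its nonconstant coefficients have the form $a_m/q+\beta_m$, with $q\le(2/\theta)^C$ and $|\beta_m|\le(2/\theta)^C(\eta N)^{-m}$. Expanding $\sum_m\beta_m(y-t_0)^m$ in powers of $y/N$ gives
$$e(P(y))=\chi(y)\,e(Q(y/N))\qquad(y\in\mathbb Z),$$
where $\chi$ is $q$-periodic, $|\chi|=1$, and $Q(u)=\sum_{m=1}^pb_mu^m$. Moreover,
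$$\lambda:=\sum_m|b_m|\le p(3/\eta)^p(2/\theta)^C.$$
Since $\theta>\eta^{j/2}$ and $j\ge1$, there is $L=L(p,\eta)\ge2$ with $q,\lambda\le L^j$. We assume $B\ge L^4/\eta$.

Let $G$ be the mean of $\chi$ over a period, and let $J=I_l^\pm$ with $j/2\le l\le j+1$. Cut $J$ into blocks of length $q$ and a remainder. Since $|Q'|\le p\lambda$ on $[-1,1]$,
$$W(J,P)=\frac G{|J|}\sum_{y\in J}e(Q(y/N))+O\Big(\frac q{|J|}+\frac{q\lambda}N\Big).\tag{A.1}$$
The error term is $O(L^{2j}B^{-j/2})$. This is $O(\theta B^{-1/2})$, because
$$L^{2j}B^{-j/2}/\theta\le\big(L^2/\sqrt{\eta B}\big)^j\le L^2/\sqrt{\eta B}.$$

**The distant interval.** Take $J=I$ in (A.1). Replacing the average over $I$ by the corresponding integral average costs $O(\lambda/N)$, which the error term absorbs. Fact 2.4 then gives
$$(1-O(B^{-1/2}))\,\theta\le|G|\min\{1,O(\lambda^{-1/p})\},$$
where the minimum is read as $1$ if $\lambda=0$.

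Let $r\ge0$ be the least integer with $\lambda\le B^{r+1/2}$. If $r\ge1$, then
$$B^{r/2}\le B^{r-1/2}<\lambda\le L^j\le B^{j/4}.$$
In that case $r<j/2$, and the minimum above is $O(B^{-r/(2p)})$, which is at most $\eta^{r/2}$ for large $B$. So whether or not $r=0$, we have $r<j/2$ and
$$\theta\le(1+O(B^{-1/2}))\,\eta^{r/2}|G|.\tag{A.2}$$
In particular, $\theta\le2|G|$.

**The smaller scale.** Let $l=j-r$, so that $j/2<l\le j$. For $y\in J_l$,
$$|Q(y/N)|\le\lambda B^l/N\le B^{-1/2}.$$
Apply (A.1) to both halves of $J_l$, and use $\theta\le2|G|$. This gives
$$W(J_l,P)=G+O(B^{-1/2}|G|).$$
Combining this with (A.2), we obtain
$$\theta^2\le(1+O(B^{-1/2}))\,\eta^{j-l}\,|W(J_l,P)|^2\le(1+\eta)K_j(P)$$
once $B$ is large enough in terms of $p$ and $\eta$. ∎
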